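# How small is a convex sketch? Counting the representatives selected from manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Row-sparse self-representation is a standard convex relaxation of representative selection. Existing theory does not explain why it should select few samples when the data lie on a non-linear manifold and the kernel matrix has full rank. We show that for $n$ random samples from a $d$-dimensional analytic manifold and an analytic kernel, every exact minimizer selects $O(\log^{d-1}n)$ samples at any fixed regularization level. The result needs a non-degeneracy condition, which holds for all polynomial manifolds and for generic closed ones. It covers the $\ell_1$ program of MoSSaRT, with a bound independent of the number of random features, and the exponent $d-1$ is optimal. For the squared loss, the Gaussian kernel and polynomial manifolds, the sketch remains polylogarithmic even at polynomially small error. We also identify two failures of the squared-loss program: the Laplacian kernel can force a constant fraction of the data into the sketch, and a constant rate of gross corruption in high dimension forces polynomially many samples. Finally, randomizing the row penalties gives a determinantal bound valid for arbitrary data.

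*Keywords:* Representative selection, Manifold learning, Group sparsity, Gross sparse corruption, Reproducing kernel Hilbert spaces

## 1. Introduction

Representative selection replaces a large collection by a few of its own members. The resulting sketch is cheap to store and label, and it can be interpreted in the same terms as the data. A large family of methods finds it by writing every sample as a combination of the samples and penalizing the rows of the coefficient matrix [2–5]. The non-zero rows index the representatives.

Sedghi, Georgiopoulos and Atia [1] developed this approach for corrupted manifold data. Their method, MoSSaRT, starts from a combinatorial problem with a prescribed number of representatives, maps the data to random Fourier features, and replaces the budget by a convex penalty. This step is justified only if the convex program still returns few samples. Their analysis identifies the representatives, at zero residual, with the vertices of a convex hull in feature space. However, a stationary kernel places all samples on a sphere, where each is a vertex. The final size of their sketch is enforced by a separate pruning stage.

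Convexity can in fact work against conciseness. Take the vertices of a regular polygon, the Gaussian kernel and the squared loss. The objective is strictly convex and invariant under cyclic shifts, so it selects either every sample or none. Even in the plane, therefore, no useful bound holds for all data sets. This paper asks how many representatives are selected from a *random* sample of a manifold.

### 1.1. Summary of contributions

Our main result, Theorem 1, is that the unmodified program is concise. With an analytic kernel, every exact minimizer has $O(\log^{d-1}n)$ non-zero rows. In particular, the number is bounded on curves. We assume no sparse ground truth, cluster structure or incoherence, and we use no rounding.

Second, we track the dependence on the regularization parameter (Theorem 2) and prove that the exponent $d-1$ is optimal (Theorem 3).

Third, we examine the Laplacian kernel and the corruption model used in the experiments of [1]. Each can destroy conciseness (Theorems 4 and 5).

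Fourth, we show that with random row weights, the probability of selecting any given set is bounded by a Gram determinant (Theorem 6). This applies to arbitrary data.

The table lists the results at a fixed regularization level. Its first row covers a general class of losses, and the others concern the squared loss.

| Setting | Number of representatives |
|---|---|
| Analytic kernel, admissible $d$-manifold | $O(\log^{d-1}n)$ |
| Gaussian kernel, $d$-dimensional ball | $\Omega((\log n/\log\log n)^{d-1})$ |
| Laplacian kernel, segment | $\Theta(n)$ |
| Gaussian kernel, constant corruption rate in $\mathbb R^m$ | $\Omega(\min\{n^{1/(d+1)},\sqrt{m/\log n}\})$ |
| Random weights, any kernel and data | $O(\sqrt n)$ |

### 1.2. Related work

Earlier results on the support of such programs fall into three groups.

*Finite-dimensional results* include the vertex characterizations of [1,2]. The squared-loss program is equivalent to Bayesian A-optimal design [6], and we use this equivalence in Lemma 2. With $r$ features, Carathéodory's theorem then provides some minimizer with $O(r^2)$ rows [7]. This bound becomes empty as the features approach the kernel.

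*Sparse recovery results* for continuous dictionaries [8,9] start from a sparse ground truth with a non-degenerate certificate. Our data have no such structure, and the population solution can have infinite support.

*Zero-counting results* use analyticity of a dual certificate, an idea that appears in Smith's work on channel capacity [10]. The closest predecessor of this paper is Polyanskiy and Wu [11]. They used Jensen's formula to show that the nonparametric maximum likelihood estimator of a univariate Gaussian mixture has $O(\log n)$ atoms. The method is one-dimensional, since in several variables the zero set is a hypersurface.

We count the *samples* that can lie on such a hypersurface. This combines the entropy argument of "connect the dots" problems [12] with Weierstrass polydiscs, which Binyamini and Novikov used to count rational points [13].

Two other ideas are borrowed. El Karoui [14] showed that high-dimensional noise acts on a Gaussian kernel matrix much like a diagonal term, which motivates Theorem 5. Random penalty weights appear in the randomized lasso [15]. Recovering the clean manifold data, as in [16], is a separate problem from the one studied here.

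**Notation.** The $j$th row of $\Theta$ is $\theta^j$. On $\mathbb R^n$ we use $\langle a,b\rangle_n=a^Tb/n$ and its norm $\|\cdot\|_n$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$, the $k$th singular value is $s_k$, and $|w|$ is the mass of a measure $w$. We write $I=[-1,1]^d$ and assume $d\ge1$ and $n\ge3$. The positive constants $c,C$ may change from line to line, and never depend on $n$ or on the number of random features.

## 2. The selection program

Let $K$ be a continuous stationary kernel on $\mathbb R^m$ with $K(x,x)=1$ and spectral measure $\mu$. Let $\nu$ be the product of $\mu$ and the uniform law on $[0,\pi]$. The *exact features*

$$\phi(x)=\sqrt2\,\sin(\zeta^Tx+\beta)\in L^2(\nu)$$

satisfy $\langle\phi(x),\phi(y)\rangle=K(x,y)$. Replacing $\nu$ by the empirical measure of $r$ independent draws gives the *random features* of [1,17]. In both cases we write $u(x)=\langle u,\phi(x)\rangle$.

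We call $K$ *analytic* if $\mu$ has a density and $\int e^{\alpha\|\zeta\|}d\mu<\infty$ for some $\alpha>0$. The Gaussian and rational quadratic kernels are analytic. The Laplacian kernel is not.

Given samples $x_1,\dots,x_n$, we study

$$\min_{\Theta\in\mathbb R^{n\times n}}\ \frac1n\sum_{t=1}^n\ell(e_t)+\frac{\lambda}{\sqrt n}\sum_{j=1}^n\|\theta^j\|_2,\qquad e_t=\phi(x_t)-\sum_j\theta_{jt}\phi(x_j).\tag{1}$$

The sketch is $\mathcal R=\{j:\theta^j\ne0\}$. The loss $\ell$ is either the *squared loss* $\frac12\|e\|^2$ or any nonnegative convex 1-Lipschitz function. Random features with $\ell(e)=\|e\|_{L^1(\nu)}$ give the MoSSaRT program with Euclidean row norms, after rescaling $\lambda$.

**Data Model 1.** A *patch* is a map $f:I\to\mathbb R^m$ that is real-analytic near $I$. The samples are i.i.d. Each is generated by choosing one of finitely many patches at random and setting $x=f(z)$, where $z$ has a bounded density on $I$.

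Patches may intersect and need not be injective. Lower-dimensional pieces are included through dummy variables. Every bounded density on a compact analytic $d$-manifold has this form.

**Definition 1.** Let $\mathcal G_B$ be the class of functions $g(x)=\langle\phi(x),Q\phi(x)\rangle$ with $Q\succeq0$ and $\operatorname{tr}Q\le B$. A patch is *$B$-admissible* if, for the exact features, no $g\in\mathcal G_B$ equals 1 on all of $f(I)$.

**Remark 1.** Admissibility says that the patch, viewed in feature space, lies on no ellipsoid $\{v:\langle v,Qv\rangle=1\}$ with $\operatorname{tr}Q\le B$. Proposition 1 verifies it in broad classes, and Theorem 3 shows that it cannot be dropped.

### 2.1. A randomly weighted variant

In Section 4.3 only, we replace $\|\theta^j\|_2$ in (1) by $\sqrt{b_j}\,\|\theta^j\|_2$, where the $b_j$ are independent and uniform on $[1,1+\eta]$. This multiplies the optimal value by at most $\sqrt{1+\eta}$. In the ADMM solver of [1] it changes only the row thresholds, so the cost of an iteration is the same.

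## 3. Theoretical analysis

We first show that the representatives lie on a level set of a function in $\mathcal G_B$. We then prove that no such level set contains many samples.

**Lemma 1.** *Let $\Theta$ minimize (1), and put $w_j=\|\theta^j\|_2/\sqrt n$. There are vectors $u_t$ with $\lambda u_t\in\partial\ell(e_t)$ such that $U_j=(u_t(x_j))_{t\le n}$ satisfies*

$$\|U_j\|_n\le1,\qquad\theta^j=w_jU_j,\qquad\|U_j\|_n=1\ \text{ for }j\in\mathcal R.$$

*The certificate $g(x)=\frac1n\sum_tu_t(x)^2$ belongs to $\mathcal G_{2/\lambda^2}$ and equals 1 at every representative.*

**Proof.** The subgradient optimality condition states that $U_j/\sqrt n$ is a subgradient of the Euclidean norm at $\theta^j$. This gives the display, and $g(x_j)=\|U_j\|_n^2$.

The certificate corresponds to $Q=\frac1n\sum_tu_t\otimes u_t$. For a Lipschitz loss, $\|u_t\|\le1/\lambda$. For the squared loss, $\lambda u_t=e_t$, and comparison with $\Theta=0$ gives $\frac1n\sum_t\|e_t\|^2\le\sup_x\|\phi(x)\|^2\le2$. □

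For a nonnegative measure $w$ let $A_w=\int\phi\otimes\phi\,dw$. Let $\Sigma_n$ be this operator for the empirical distribution. Write $K_{jt}=K(x_j,x_t)$, $K_j=(K_{jt})_{t\le n}$ and $\lambda_{\max}=\max_j\|K_j\|_n$.

**Lemma 2.** *For exact features and the squared loss, the measure $w=\sum_jw_j\delta_{x_j}$ has the following properties.*

*(a) It minimizes $\Psi_n(w)=\operatorname{tr}\Sigma_n(\lambda+A_w)^{-1}+|w|$ over nonnegative measures on the samples.*

*(b) $|u_t(x_j)|\le1/\lambda$ and $\lambda U_j=K_j-\sum_iK_{ji}w_iU_i$.*

*(c) $\lambda_{\max}-\lambda\le|w|\le1/(2\lambda)$.*

*(d) For every $k\ge1$, $\frac1n\sum_t\|e_t\|^2\le E_k+2\lambda\sqrt k$, where $E_k$ is the least mean squared distance from the $\phi(x_t)$ to a $k$-dimensional subspace.*

**Proof.** We have

$$\frac{\|\theta^j\|_2}{\sqrt n}=\min_{w_j\ge0}\frac12\Big(\frac{\|\theta^j\|_2^2}{nw_j}+w_j\Big),$$

with $0/0=0$. Substitute this in (1) and minimize over $\Theta$ first. That is a ridge regression with value $\frac\lambda2\Psi_n(w)$, which proves (a).

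By Lemma 1, $\lambda u_t=e_t=\phi(x_t)-A_wu_t$. Hence $u_t=(\lambda+A_w)^{-1}\phi(x_t)$, and (b) follows.

Taking norms in (b) gives $\lambda\ge\|K_j\|_n-|w|$. Comparison with $\Theta=0$ gives $\lambda|w|\le\frac12$. This proves (c).

For (d), the error is at most $\lambda\Psi_n(w)$. Compare $w$ with $\sqrt k$ times the empirical distribution. If $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of $\Sigma_n$, this gives

$$\lambda\Psi_n(w)\le\sum_i\frac{\lambda\sigma_i}{\lambda+\sqrt k\,\sigma_i}+\lambda\sqrt k\le\sum_{i>k}\sigma_i+2\lambda\sqrt k.\qquad\square$$

The certificate depends on the samples, so we need a bound that is uniform over certificates. We obtain it by covering their level sets with a small, fixed family of thin sets.

**Lemma 3.** *Let $z_1,\dots,z_n$ be independent. Let $\mathcal C$ be a finite family of sets with $\mathbb P\{z_j\in S\}\le n^{-2}$ for all $j$ and all $S\in\mathcal C$. With probability at least $1-n^{-t}$, no member of $\mathcal C$ contains more than $t+\log|\mathcal C|/\log n$ of the points.*

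**Proof.** Some member contains at least $k$ points with probability at most $|\mathcal C|\binom nkn^{-2k}\le|\mathcal C|n^{-k}$. □

**Lemma 4.** *Let $V\subset\mathbb C^d$ be a connected open neighborhood of $I$, and let $M,\gamma>0$. Let $\mathcal F$ consist of the holomorphic functions on $V$ with $|F|\le M$ and $\max_I|F|\ge\gamma$. For every $\varepsilon\in(0,\frac12]$ there is a family $\mathcal C$ of subsets of $I$, each of volume at most $\varepsilon$, such that*

$$\log|\mathcal C|\le C\log^d(1/\varepsilon)$$

*and the zeros in $I$ of any $F\in\mathcal F$ are covered by at most $C$ members of $\mathcal C$. The constant depends only on $V,M,\gamma$.*

**Proof.** Fix $F_0\in\mathcal F$ and $z_0\in I$. The lowest non-zero homogeneous term of $F_0$ at $z_0$ is non-zero in some real direction. We can therefore choose real affine coordinates $(v,y)\in\mathbb C^{d-1}\times\mathbb C$, centered at $z_0$, such that the polydisc $\{|v_i|\le2,\ |y|\le1\}$ lies in $V$ and $F_0$ has no zero on its part $|y|=1$.

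By Rouché's theorem there is an integer $q$ such that $F(v,\cdot)$ has exactly $q$ zeros in the unit disc, for every such $v$ and every $F$ near $F_0$. If $q=0$, there is nothing to cover. Otherwise these zeros are the roots of the Weierstrass polynomial

$$P_F(v,y)=y^q+\sum_{i<q}a_i(v)y^i,$$

whose coefficients are holomorphic for $|v_i|<2$ and bounded by $2^q$.

The $a_i$ depend on only $d-1$ variables, and their Taylor coefficients decay geometrically by Cauchy's estimates. Truncate them at degree $O(\log(1/\delta))$ and round the remaining $O(\log^{d-1}(1/\delta))$ coefficients to $O(\log(1/\delta))$ bits. This produces a polynomial $\tilde P$, monic of degree $q$ in $y$, that is within $\delta$ of $P_F$ on the real box $\{|v_i|\le1,\ |y|<1\}$. There are at most $\exp(C\log^d(1/\delta))$ possible polynomials $\tilde P$.

The zeros of $F$ in the box lie in $\{|\tilde P|\le\delta\}$. At any point of this set, $y$ is within $\delta^{1/q}$ of a root of $\tilde P(v,\cdot)$. The set therefore has volume at most $C\delta^{1/q}$, and we take $\delta=(c\varepsilon)^q$.

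This treats a neighborhood of $(F_0,z_0)$ that does not depend on $\varepsilon$. By Montel's theorem $\mathcal F\times I$ is compact, so finitely many such neighborhoods cover it. Let $\mathcal C$ be the union of their families, intersected with $I$. □

**Lemma 5.** *Let $K$ be analytic and let $f$ be $B$-admissible. Let $z_1,\dots,z_n$ be independent points whose laws have density at most $n^b$ on $I$. With probability at least $1-n^{-2}$,*

$$\#\{j:z_j\in I,\ g(f(z_j))=1\}\le C\log^{d-1}n\qquad\text{for all }g\in\mathcal G_B,$$

*where $C$ depends only on $K,f,B,b$. For $r$ random features, the same holds with probability at least $1-n^{-2}-C/r$.*

**Proof.** We show that all the functions $F=1-g\circ f$ lie in one fixed class $\mathcal F$ as in Lemma 4. The claim then follows from Lemmas 3 and 4 with $\varepsilon=n^{-b-2}$.

*Upper bound on $F$.* Extend $f$ to a connected complex neighborhood $V$ of $I$ on which $\|\operatorname{Im}f\|<\alpha/4$. For $\|\operatorname{Im}x\|<\alpha/4$,

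$$\|\phi(x)\|^2\le2\int e^{\alpha\|\zeta\|/2}d\nu.$$

Each $g\in\mathcal G_B$ has the form $\sum_iu_i(x)^2$ with $\sum_i\|u_i\|^2\le B$. It therefore extends holomorphically, with $|g(x)|\le B\|\phi(x)\|^2$. For random features, Chebyshev's inequality bounds the integral by twice its mean, except with probability $C/r$.

*Lower bound on $F$.* Consider exact features first. The class $\mathcal G_B$ is compact under pointwise convergence, because the operators $Q$ form a weak-* compact set. By admissibility, there are finitely many points $y_1,\dots,y_N\in f(I)$ and $\gamma>0$ such that

$$\max_i|g(y_i)-1|\ge2\gamma\qquad\text{for all }g\in\mathcal G_B.$$

Now let $\Gamma$ be the Gram matrix of $\phi(y_1),\dots,\phi(y_N)$, for either kind of features. By polar decomposition, the vectors $(g(y_i))_i$ with $g\in\mathcal G_B$ are exactly the diagonals of the matrices $\Gamma^{1/2}Q'\Gamma^{1/2}$ with $Q'\succeq0$ and $\operatorname{tr}Q'\le B$. These depend continuously on $\Gamma$, uniformly in $Q'$. The random Gram matrix is within any fixed distance of the exact one, except with probability $C/r$. The lower bound thus persists with $\gamma$ in place of $2\gamma$. □

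**Theorem 1.** *Let $K$ be analytic, let $\lambda_0>0$, and let the data follow Data Model 1 with $2/\lambda_0^2$-admissible patches. With probability at least $1-1/n$, simultaneously for all losses of Section 2 and all $\lambda\ge\lambda_0$, every minimizer of (1) satisfies*

$$|\mathcal R|\le C\log^{d-1}n.$$

*For $r$ random features, the same holds with probability at least $1-1/n-C/r$. The constant depends only on the kernel, the data model and $\lambda_0$.*

**Proof.** By Lemma 1, a single $g\in\mathcal G_{2/\lambda_0^2}$ equals 1 at all representatives. Apply Lemma 5 to each patch, treating samples from the other patches as points outside $I$, and sum the counts. Bounded values of $n$ are absorbed in $C$. □

**Proposition 1.** *Let $K$ be analytic.*

*(a) Suppose a patch extends analytically to a connected open subset of $\mathbb R^d$ containing $I$, and is unbounded there. Then it is $B$-admissible for every $B$.*

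*(b) Let $\mathcal M\subset\mathbb R^m$ be a compact connected analytic manifold of positive dimension, and fix $B$ and $q\ge1$. Among the analytic embeddings of $\mathcal M$ in $\mathbb R^m$, those whose charts are all $B$-admissible form an open and dense set in the $C^q$ topology.*

**Proof.** (a) Every $g\in\mathcal G_B$ tends to zero at infinity, by the Riemann–Lebesgue lemma and dominated convergence. If $g\circ f$ were 1 on $I$, it would be 1 on the whole connected set, a contradiction.

(b) By analytic continuation, it suffices that no $g\in\mathcal G_B$ equal 1 on the whole image. This condition is open under uniform perturbations, because $\mathcal G_B$ is compact and uniformly Lipschitz.

For density, choose $n$ points of the embedded manifold at mutual distances at least $c/n$. Displace each independently and uniformly within a cube of side $n^{-q-1}$. Apply Lemma 5, in dimension $m$, to a large cube containing the manifold, which is admissible by (a). For large $n$ there is then a choice of displacements for which no $g\in\mathcal G_B$ equals 1 at all the displaced points.

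Bump functions at scale $1/n$ realize these displacements by a perturbation of $C^q$ norm $O(1/n)$. By openness, the perturbation can be replaced by a polynomial approximation. □

Part (a) includes all non-constant polynomial patches, and hence unions of subspaces and spline manifolds. It also includes the spirals and the Swiss roll used in [1].

**Remark 2.** Lemma 5 applies beyond (1). Exemplar-based convex clustering [18] maximizes $\sum_t\log\sum_jw_jK_{jt}$ over the probability simplex. At every selected exemplar, the function

$$u(x)=\frac1n\sum_t\frac{K(x,x_t)}{\sum_jw_jK_{jt}}$$

equals 1. For the Gaussian kernel and bounded data, $u^2\in\mathcal G_B$ for a fixed $B$. On admissible patches this program therefore also selects $O(\log^{d-1}n)$ exemplars. This is a multivariate counterpart of [11] for bounded data, with atoms restricted to the samples.

The constant in Theorem 1 comes from compactness, so it says nothing as $\lambda\to0$. The next result covers that regime.

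**Theorem 2.** *Use the exact Gaussian kernel and the squared loss, and let the patches in Data Model 1 be non-constant polynomials. With probability at least $1-1/n$, simultaneously for all $\lambda\in(0,1]$, every minimizer satisfies*

$$|\mathcal R|\le C\log^{d+1}(2/\lambda)\,\log^dn.$$

*The constant depends only on the bandwidth and the data model.*

**Proof.** Rescale so that $K(x,y)=e^{-\|x-y\|^2/2}$. Let $L=\lceil\log(2/\lambda)\rceil$. We may assume $L\le n$, since the bound is otherwise trivial. Minkowski's inequality and Lemma 2(c) give, for complex $x$,

$$|g(x)|\le\lambda^{-2}(1+|w|)^2\max_j|K(x,x_j)|^2\le3\lambda^{-4}\max_j|K(x,x_j)|^2.\tag{2}$$

Let $f$ be a patch of degree $D$. Choose orthonormal coordinates $(v,y)$ such that the top-degree part of $f$ is non-zero along the $y$-axis. For real $v$ with $\|v\|\le\sqrt d$ and large $R$, we then have $\|f(v,R)\|\ge cR^D$.

Take $R=C_1L^{1/(2D)}\ge\sqrt d$ with $C_1$ large. The samples are bounded, so (2) shows that $F=1-g\circ f$ satisfies

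$$|F(v,R)|\ge\tfrac12\ \text{ for these }v,\qquad|F|\le e^\Lambda\ \text{ on the polydisc of radius }9R,\tag{3}$$

where $\Lambda=CL\ge1$.

We next bound the sublevel sets of any entire function satisfying (3). Fix $v$ and put $h(s)=F(v,R+2Rs)$ for $|s|\le4$. By Jensen's formula, $h$ has $q\le3\Lambda$ zeros in $|s|\le2$. Write $h=Ph_1$, where $P$ is monic with these zeros. Since $|P|\ge1$ on $|s|=4$, we have $|h_1|\le e^\Lambda$. Also $|h_1(0)|\ge2^{-q-1}$.

Harnack's inequality for $\Lambda-\log|h_1|$ now gives $|h_1|\ge e^{-C\Lambda}$ on $|s|\le1$. For $\delta<e^{-C\Lambda}/2$, a point of this disc with $|h|\le2\delta$ is therefore within $C\delta^{1/(3\Lambda)}$ of a zero. Integrating over $v$,

$$\operatorname{vol}\{z\in I:|F(z)|\le2\delta\}\le CR\Lambda\,\delta^{1/(3\Lambda)}.$$

Choose $\log(1/\delta)=C_2L\log n$, with $C_2$ large enough that each sample falls in this set with probability at most $n^{-2}$.

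By (3), truncating the Taylor series of $F$ at degree $J=O(L\log n)$ and rounding its coefficients gives a polynomial $\tilde F$ within $\delta$ of $F$ on $I$. At most $\exp(CJ^{d+1})$ polynomials arise, and on $I$,

$$\{F=0\}\subset\{|\tilde F|\le\delta\}\subset\{|F|\le2\delta\}.$$

Lemma 3 with $t=L+2$ bounds the number of samples in each middle set by $CL^{d+1}\log^dn$. A union bound over $L$ and the patches finishes the proof. □

**Remark 3.** Take $\lambda=n^{-a-1/2}$ for a fixed $a>0$. Lemma 2(d) with $k=n$ shows that the mean squared error is at most $2n^{-a}$. Theorem 2 shows that the program reaches this error with $O(\log^{2d+1}n)$ representatives.

We now turn to the sharpness of Theorem 1.

**Theorem 3.** *Let $m\ge2$, and let the samples be i.i.d. uniform on the unit ball, or on the unit sphere, of $\mathbb R^m$. Use the exact kernel $e^{-\|x-y\|^2/2}$ and the squared loss. For every sufficiently small fixed $\lambda$, with probability tending to one, every minimizer satisfies*

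$$|\mathcal R|\ge c\,(\log n/\log\log n)^{m-1}.$$

The ball is admissible and has $d=m$, so the exponent in Theorem 1 is optimal. The sphere has $d=m-1$, so Theorem 1 is false without admissibility.

**Proof.** Let $\pi$ be the sampling distribution and $\Sigma=A_\pi$. Define $\Psi$ as in Lemma 2(a), with $\Sigma$ in place of $\Sigma_n$, on all nonnegative measures on the support of $\pi$. We work in the closed span of the features, identified with the reproducing kernel Hilbert space.

*Step 1: the population solution.* By weak compactness $\Psi$ has a minimizer $w_*$. By convexity we may take it to be rotation invariant. Write $A_*=A_{w_*}$.

A measure $w$ carried by the origin, including the zero measure, has $\lambda\Psi(w)\ge\int(1-e^{-\|x\|^2})d\pi>0$. In contrast, $\lambda\Psi(\lambda^{-1/2}\pi)\to0$ as $\lambda\to0$. For small $\lambda$, the measure $w_*$ thus has positive mass away from the origin.

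*Step 2: a small sketch leaves a gap.* Let $w$ have $k$ atoms, and put $X=\lambda+A_w$ and $Z=\lambda+A_*$. We use the identity

$$X^{-1}-Z^{-1}+Z^{-1}(X-Z)Z^{-1}=(X^{-1}-Z^{-1})X(X^{-1}-Z^{-1}).$$

The derivative of $\Psi$ at $w_*$ towards $w$ is nonnegative. Therefore

$$\Psi(w)-\Psi(w_*)\ge\lambda\|\Sigma^{1/2}(X^{-1}-Z^{-1})\|_{\rm HS}^2=\lambda^{-1}\|\Sigma^{1/2}(A_*Z^{-1}-A_wX^{-1})\|_{\rm HS}^2.$$

Since $A_wX^{-1}$ has rank at most $k$ and $Z$ is bounded,

$$\Psi(w)-\Psi(w_*)\ge c\,s_{k+1}(\Sigma^{1/2}A_*)^2.\tag{4}$$

*Step 3: the singular values.* For a homogeneous harmonic polynomial $Y$ of degree $i$, put $h_Y(x)=e^{-\|x\|^2/2}Y(x)$. Let $c_i=m(m+2)\cdots(m+2i-2)$, with $c_0=1$. With $d\xi$ the uniform law on the sphere, the classical identities for harmonic polynomials (see [19, Ch. 5]) and the Funk–Hecke formula give

$$\|h_Y\|^2=c_i\int Y^2d\xi,\qquad\int(x^T\xi)^lY(\xi)\,d\xi=b_{l,i}\|x\|^{l-i}Y(x),\qquad b_{i,i}=\frac{i!}{c_i}.$$

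Every $b_{l,i}$ is nonnegative, because $(x^T\xi)^l$ is a positive semidefinite kernel. Expanding $e^{x^Ty}$ in powers shows that $A_*h_Y$ equals $h_Y$ times a radial function that depends only on $i$ and is at least

$$c_i^{-1}\int\|y\|^{2i}e^{-\|y\|^2}dw_*(y)\ge c^{\,i+1}/c_i.$$

Moreover, $\|\Sigma^{1/2}h\|^2=\int h^2d\pi$ for every $h$, and $\int h_Y^2d\pi\ge\frac{m}{e(m+2i)}\int Y^2d\xi$.

Different degrees are orthogonal in the Hilbert space. They are also orthogonal in $L^2(\pi)$ after multiplication by radial functions. Hence, for $J\ge2$,

$$\|\Sigma^{1/2}A_*h\|\ge e^{-CJ\log J}\|h\|$$

on the span of the $h_Y$ of degree at most $J$. This span has dimension at least $cJ^{m-1}$. So the right side of (4) is at least $e^{-CJ\log J}$ whenever $k<cJ^{m-1}$.

*Step 4: the empirical solution leaves a small gap.* We have $\mathbb E\|\Sigma_n-\Sigma\|_{\rm HS}^2\le1/n$. With probability tending to one, both $\|\Sigma_n-\Sigma\|_{\rm HS}$ and the covering radius of the samples are at most $n^{-1/(2m)}$. Since both operators have trace one,

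$$|\Psi_n(w)-\Psi(w)|=\lambda^{-1}|\operatorname{tr}(\Sigma_n-\Sigma)A_wX^{-1}|\le\lambda^{-2}|w|\,n^{-1/(2m)}.$$

Moving the mass of $w_*$ to the nearest samples changes $\Psi$ by $O(n^{-1/(2m)})$. By Lemma 2(a) and (c), the measure of any minimizer of (1) therefore satisfies $\Psi(w)-\Psi(w_*)\le Cn^{-1/(2m)}$.

Take $J=\lfloor c'\log n/\log\log n\rfloor$ with $c'$ small. For large $n$, Step 3 then forces $k\ge cJ^{m-1}$. □

## 4. Rough kernels and gross corruptions

This section treats the experimental settings of [1] analytically. Throughout, we use exact features and the squared loss.

### 4.1. The Laplacian kernel

The experiments of [1] use both the Gaussian and the Laplacian kernel. For random samples from a segment, Theorem 1 shows that the first selects a bounded number. The second selects a constant fraction.

**Theorem 4.** *Let $x_1<\dots<x_n$ be any real numbers and $K(x,y)=e^{-|x-y|}$. Every minimizer satisfies*

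$$|\mathcal R|\ge\lambda(\lambda_{\max}-\lambda)\,n.$$

**Proof.** Let $j\in\mathcal R$ have left and right gaps $a$ and $b$. Put

$$\psi=\phi(x_j)-p_-\phi(x_{j-1})-p_+\phi(x_{j+1}),\qquad p_-=\frac{\sinh b}{\sinh(a+b)},\quad p_+=\frac{\sinh a}{\sinh(a+b)}.$$

At an endpoint, use the single neighbor with weight $e^{-\text{gap}}$. The weights are nonnegative and sum to at most one.

Direct substitution shows that $\psi$ is orthogonal to $\phi(x_i)$ for every $i\ne j$. It is non-zero, since the kernel is strictly positive definite. Hence $\langle\psi,e_t\rangle=\|\psi\|^2(\delta_{jt}-\theta_{jt})$, that is,

$$U_j-p_-U_{j-1}-p_+U_{j+1}=\lambda^{-1}\|\psi\|^2\big((\delta_{jt})_t-w_jU_j\big).$$

Take the inner product with $U_j$. By Lemma 1 the left side gives at least $1-p_--p_+\ge0$. Thus $w_j\le u_j(x_j)/n\le1/(n\lambda)$. Summing over $\mathcal R$ and using Lemma 2(c) proves the claim. □

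For data in $[0,1]$ we have $\lambda_{\max}\ge1/e$, so every fixed $\lambda<1/e$ gives a sketch of linear size. Almost all of it is redundant. The program has mean squared error at least $\lambda^2g(x_j)=\lambda^2$ for $j\in\mathcal R$, and a net of $O(\lambda^{-2})$ samples does as well.

The theorem also applies to $e^{-\|x-y\|_1}$ on any coordinatewise monotone curve, since such a curve is isometric to an interval in the $\ell_1$ metric.

### 4.2. Gross sparse corruptions

A bounded number of corrupted entries per sample preserves conciseness.

**Corollary 1.** *In the setting of Theorem 1, suppose that, independently for each sample, at most $s$ entries are overwritten by values with bounded conditional density on a fixed bounded set. Then Theorem 1 holds with $\log^{d+s-1}n$ in place of $\log^{d-1}n$.*

**Proof.** Each non-empty set of overwritten coordinates turns a patch into one with at most $d+s$ parameters. The new patch is unbounded in the new parameters, so Proposition 1(a) applies. □

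The constant here depends on the ambient dimension. When a constant fraction of the entries is corrupted, as in [1], that dependence changes the answer.

**Theorem 5.** *Let the clean samples be i.i.d. from a distribution $\pi$ on $[0,1]^m$ such that every ball of radius $h\sqrt m$ centered in its support has mass at least $c_0h^d$, for $h\le1$. Replace each entry independently, with probability $p\in(0,1)$, by a uniform value in $[0,1]$. Let $K(x,y)=e^{-\|x-y\|^2/(2\sigma^2m)}$ and $0<\lambda<e^{-1/(2\sigma^2)}$. With probability at least $1-1/n$, every minimizer satisfies*

$$|\mathcal R|\ge c\min\Big\{n^{1/(d+1)},\ \sqrt{m/\log n}\Big\},$$

*where $c$ depends only on $c_0,d,p,\sigma,\lambda$.*

**Proof.** Every kernel entry is at least $e^{-1/(2\sigma^2)}$, so Lemma 2(c) gives $c\le|w|\le C$. In particular $\mathcal R$ is non-empty. We may therefore assume that $n$ is large and that $\Delta=\sqrt{2\log n/m}\le p/12$.

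Condition on the clean samples $y_j$. For $j\ne t$, the quantity $\|x_j-x_t\|^2/m$ is an average of $m$ independent variables in $[0,1]$. Its mean is

$$(1-p)^2\frac{\|y_j-y_t\|^2}{m}+v(y_j)+v(y_t),\qquad v(y)=\frac p{12}+p(1-p)\frac{\|y-\frac12\mathbf 1\|^2}{m}.$$

This mean is at least $p/6$, and it is 3-Lipschitz in $y_j/\sqrt m$. By Hoeffding's inequality, all these quantities are within $\Delta$ of their means with probability at least $1-n^{-2}$. On that event,

$$K_{jt}\le1-\kappa\quad\text{for }j\ne t,\qquad\kappa=1-e^{-p/(24\sigma^2)}.$$

Let $h=Cn^{-1/(d+1)}$. By the Chernoff bound, with probability at least $1-n^{-2}$, every clean sample has more than $n^{1/(d+1)}$ others within distance $h\sqrt m$.

Suppose $|\mathcal R|\le n^{1/(d+1)}$, and let $j$ have the largest weight. Then $j$ has such a neighbor $l\notin\mathcal R$. For $t\notin\{j,l\}$,

$$|K_{lt}-K_{jt}|\le\tau:=\frac{3h+2\Delta}{2\sigma^2}.$$

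By Lemma 1, $\langle U_l-U_j,U_j\rangle_n\le0$. By Lemma 2(b) and $w_l=0$,

$$\begin{aligned}\lambda\langle U_l-U_j,U_j\rangle_n&=\langle K_l-K_j,U_j\rangle_n+(1-K_{lj})w_j-\sum_{i\ne j,l}(K_{li}-K_{ji})w_i\langle U_i,U_j\rangle_n\\&\ge-\tau-\frac2{n\lambda}+\kappa w_j-\tau|w|.\end{aligned}$$

Hence $w_j\le C(h+\Delta)$. Since $w_j\ge|w|/|\mathcal R|$, the theorem follows. □

**Remark 4.** Take a non-constant polynomial patch in a unit cube, with uniform latent distribution, and repeat each coordinate many times. The clean kernel matrix is unchanged, so at $p=0$ the sketch has $O(\log^{d-1}n)$ elements uniformly in $m$. For any fixed $p\in(0,1)$ and large $m$, it has at least $cn^{1/(d+1)}$. The program spreads its weight over near-duplicates because this averages out their corruptions.

### 4.3. Random weights

The weighted program of Section 2.1 obeys a bound that needs no data model. Let $G$ be the matrix with entries $K_{jt}^2$, and let $G_{\mathcal T}$ be its principal submatrix on $\mathcal T$.

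**Theorem 6.** *For any data, any $\lambda,\eta>0$ and any set $\mathcal T$ of $k$ indices,*

$$\mathbb P\{\text{some minimizer has }\mathcal T\subset\mathcal R\}\le\frac{\det G_{\mathcal T}}{(\eta\lambda^4)^k\,k!}.$$

**Proof.** As in Lemma 2, the weights $w_j=\|\theta^j\|_2/\sqrt{nb_j}$ of a minimizer satisfy $|w|\le1/(2\lambda)$ and minimize

$$H(w)+b^Tw,\qquad H(w)=\operatorname{tr}\Sigma_n(\lambda+A_w)^{-1},$$

over $w\ge0$. With $X=\lambda+A_w$ and $A_v=\sum_jv_j\phi(x_j)\otimes\phi(x_j)$,

$$0\le v^T\nabla^2H(w)v=2\operatorname{tr}\big(\Sigma_nX^{-1}A_vX^{-1}A_vX^{-1}\big)\le2\lambda^{-3}\|A_v\|_{\rm HS}^2=2\lambda^{-3}v^TGv.$$

Condition on $b_j$ for $j\notin\mathcal T$, and define

$$H_{\mathcal T}(w_{\mathcal T})=\min_{w_j\ge0,\ j\notin\mathcal T}\Big[H(w)+\sum_{j\notin\mathcal T}b_jw_j\Big].$$

This function is convex. Subtracting $\lambda^{-3}w_{\mathcal T}^TG_{\mathcal T}w_{\mathcal T}$ makes it an infimum of concave functions, hence concave. On the open orthant it therefore has a Lipschitz gradient, with $0\preceq\nabla^2H_{\mathcal T}\preceq2\lambda^{-3}G_{\mathcal T}$ almost everywhere.

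If $\mathcal T\subset\mathcal R$, then $b_{\mathcal T}=-\nabla H_{\mathcal T}(w_{\mathcal T})$ for a positive vector $w_{\mathcal T}$ in a simplex of volume $(2\lambda)^{-k}/k!$. By the area formula, the image of this simplex has volume at most $\lambda^{-4k}\det G_{\mathcal T}/k!$. The density of $b_{\mathcal T}$ is at most $\eta^{-k}$. □

Nearly dependent samples are thus unlikely to be selected together. This is a quantitative form of the novelty criterion in [1], and it also controls the size of the sketch.

**Corollary 2.** *Let $a=\eta\lambda^4\le1$. Each of the following holds with probability at least $1-1/n$, for every minimizer of the weighted program.*

*(a) For any kernel and data, however corrupted, $|\mathcal R|\le4\sqrt{n/a}$.*

*(b) For the kernel $e^{-|x-y|}$ and any data in $[0,1]$, $|\mathcal R|\le C(n/a)^{1/3}$.*

*(c) For an analytic kernel and any data on finitely many fixed patches, admissible or not, $|\mathcal R|\le C\log^d(n/a)$.*

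**Proof.** By Theorem 6, a sketch of size at least $k$ occurs with probability at most $\sum_{|\mathcal T|=k}\det G_{\mathcal T}/(a^kk!)$.

(a) Hadamard's inequality bounds this by $(e^2n/(ak^2))^k$, which is at most $2^{-k}\le1/n$ for $k\ge4\sqrt{n/a}$.

(b) If the points of $\mathcal T$ have consecutive gaps $h_i$, then $\det G_{\mathcal T}=\prod_i(1-e^{-4h_i})\le(16/k)^k$. The probability is at most $(16e^2n/(ak^3))^k$.

(c) Put $\tau=n/a^2$. On each patch, $z\mapsto\phi(f(z))\otimes\phi(f(z))$ is bounded and holomorphic near $I$. Local Taylor expansions place all its values within $(n\tau)^{-1/2}$ of a subspace of dimension $N=O(\log^d(n/a))$. The eigenvalues of $G$ after the $N$th therefore sum to at most $1/\tau$. Hence

$$a^{-k}\sum_{|\mathcal T|=k}\det G_{\mathcal T}\le(a\tau)^{-k}\det(1+\tau G)\le e\,(a/n)^k(1+n^2/a^2)^N.$$

For $k=3N+2$ this is at most $e/n^2\le1/n$. □

Part (c) remains polylogarithmic when $\eta$ is polynomially small. It covers spheres, and it reduces the sketch of the regular polygon in Section 1 from $n$ points to $O(\log n)$.

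## 5. Conclusion

Row-sparse self-representation with an analytic kernel selects $O(\log^{d-1}n)$ samples from an admissible $d$-manifold, and this exponent is optimal. The reason is that the representatives lie on an analytic hypersurface of bounded complexity, and such a hypersurface can pass through only a few random points. A rough kernel or a constant rate of gross corruption can break this conciseness, while random row weights limit the sketch to $O(\sqrt n)$ samples on any data.

Several questions remain. The constant in Theorem 1 is not explicit, and a factor $(\log\log n)^{d-1}$ separates that theorem from Theorem 3. The lower bounds and the determinantal bound are proved only for the squared loss. Finally, data normalized to a sphere are not admissible for the Gaussian kernel at small $\lambda$, and for such data we prove a polylogarithmic upper bound only with random weights.
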